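# Exact High-Dimensional Asymptotics of Tangent Approximation for Strongly Super-Gaussian Likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tangent approximation gives closed-form variational posteriors for logistic, count, quantile and heavy-tailed regression. Its existing risk bounds are uninformative when the dimension $p$ is a fixed fraction of the sample size $n$. We determine the exact limit of the method in this regime. For Gaussian designs, the law of the variational mean, the marginal variances, the estimated precision and the evidence lower bound are all given by at most five scalar equations. The likelihood may be tempered and misspecified. For log-concave likelihoods the result holds at every ratio $n/p$, and it also covers full-covariance Gaussian variational inference. For the Student's-$t$ likelihood it holds once $n/p$ exceeds a constant, and the nonconvex algorithm then has exactly one fixed point. The main tool is an approximation of weighted leverage scores, with an error of optimal order, that holds for all bounded weights simultaneously. As consequences, we obtain calibrated intervals from a single fit, show that no tempering recovers the posterior mean, and compute the variational gap of logistic regression, which is linear in $p$.

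## 1 Introduction

### 1.1 Tangent Approximation with Many Covariates

Jaakkola and Jordan (2000) bounded the logistic likelihood from below by a Gaussian function and optimized the point of tangency. Roy, Dey, Pati and Mallick (2025) developed this idea into TAVIE-SSG, a variational EM algorithm for strongly super-Gaussian (SSG) likelihoods raised to a power $\alpha$. They proved that it converges to a critical point, and they bounded its variational risk at the order $p\log n/n$.

Their experiments raise questions that these results cannot settle. Estimation deteriorates as $p/n$ grows. Credible intervals undercover unless $\alpha$ is tuned by repeated bootstrap fits. The gap between the log evidence and the evidence lower bound (ELBO) grows with $p$, and they leave the misspecified case open. In addition, their risk proofs use a global maximizer of the ELBO, which for Student's-$t$ errors need not be the point that the algorithm finds.

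We address these questions by identifying what the algorithm returns when $n/p\to\delta\in(0,\infty)$. The obstacle is the variational covariance $(\Lambda+\mathbf X^\top\mathrm{diag}(w)\mathbf X)^{-1}$. Each weight $w_i$ depends on the whole design and on this same inverse. Random matrix formulas for weights independent of $\mathbf X$ therefore do not apply, and neither does the theory of M-estimators with separable losses.

### 1.2 Related Work and Our Contributions

Seeger and Nickisch (2011) showed that the tangent problem is convex for log-concave potentials. Ghosh et al. (2022) proved risk bounds and local stability in logit models, and Caprio et al. (2026) obtained local contraction rates. Katsevich and Rigollet (2024) bounded the error of Gaussian variational inference (VI) when $p$ is small relative to $n$. Mukherjee et al. (2024) studied mean-field VI for generalized linear models, under a condition that fails for proportional Gaussian designs.

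In the proportional regime, exact limits are known for M-estimators (El Karoui et al., 2013; Donoho and Montanari, 2016; Sur and Candès, 2019), for exact posteriors (Barbier et al., 2019; Sáenz and Sur, 2026), and for factorized VI in the Gaussian linear model (Qiu, 2023). To our knowledge, none was known for tangent approximation or for full-covariance Gaussian VI with a non-Gaussian likelihood.

The closest antecedent is the work of Çakmak and Opper (2018) on expectation propagation. They showed that its cavity variances collapse to a scalar, *assuming* that the fitted weights are asymptotically free of the design. Our Theorem 1 proves such a collapse non-asymptotically, for arbitrary bounded data-dependent weights. Its fixed-weight part is classical (Silverstein and Bai, 1995; Louart and Couillet, 2018). Uniformity comes from playing matrix concentration against the small entropy of diagonal matrices, a principle that Jekel and Kunnawalkam Elayavalli (2024) used for Haar unitaries.

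Theorem 2 is our main result, the exact limit of the variational posterior. Following Donoho and Montanari (2016), we use approximate message passing as a proof device to construct a candidate mean. Theorem 1 lets us attach to it a full covariance matrix that is nearly stationary. For Student's-$t$ errors we add a landscape argument in the spirit of Mei et al. (2018), in which the equation for the unknown precision excludes remote fixed points.

Section 2 sets up the framework and Section 3 states the main theorems. Section 4 derives their consequences for intervals, tempering and approximation gaps. Section 5 discusses what remains open. The main proofs are in the Supplementary Materials.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $|A|$ for a determinant. The expression $\Lambda+t$ means $\Lambda+tI_p$. Subscripts $m,s$ denote partial derivatives, and $\mathrm{expit}(z)=(1+e^{-z})^{-1}$. Constants $c,C>0$ do not depend on $n$ and may change between lines. "With high probability" means with probability tending to one.

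## 2 The Framework

### 2.1 Strongly Super-Gaussian Likelihoods and Site Functions

The data are $(\mathbf x_i,y_i)$, $i\in[n]$, with design $\mathbf X\in\mathbb R^{n\times p}$. Fix $\alpha>0$. Let $h$ be twice continuously differentiable on $(0,\infty)$, with $h'<0<h''$. A *site function* $f(y,m,s)$ is the variational cost of an observation whose linear predictor has mean $m$ and standard deviation $s$. The models of Roy et al. have the following *tangent sites*.

**Type I likelihoods.** Here $f=-\alpha h((y-m)^2+s^2)$. The Laplace model has $h(t)=-\sqrt t$, and the Student's-$t$ model has $h(t)=-\frac{\nu+1}2\log(1+t/\nu)$. Quantile regression adds a multiple of $y-m$ to a Laplace site with known precision.

**Type II likelihoods.** Here $f=-\alpha\{b_yh(m^2+s^2)+(a_y-b_y/2)m\}$, with $h(t)=-\log\{2\cosh(\sqrt t/2)\}$. For a fixed size $N$, the Binomial model has $(a_y,b_y)=(y,N)$ and the Negative-Binomial model has $(a_y,b_y)=(N,N+y)$.

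Full-covariance Gaussian VI fits the same scheme, with $f=-\alpha\,\mathbb E\log p(y\mid m+sZ)$ and $Z\sim\mathcal N(0,1)$.

### 2.2 Priors and the Variational Objective

The prior is $\mathcal N_p(0,\Lambda^{-1})$. For a Type I likelihood we also allow an unknown precision, with $\beta\mid\tau\sim\mathcal N_p(0,\tau^{-2}\Lambda^{-1})$ and $\tau^2\sim\mathrm{Gamma}(a_0/2,b_0/2)$. For $\mu\in\mathbb R^p$ and symmetric $L\succ0$, put $m_i=\mathbf x_i^\top\mu$, $s_i=\|L\mathbf x_i\|$ and

$$
F(\tau,\mu,L)=\sum_i f(\tau y_i,m_i,s_i)+\tfrac12\{\mu^\top\Lambda\mu+\mathrm{tr}(\Lambda L^2)-p-\log|\Lambda L^2|\}+\Big[\tfrac{b_0}2\tau^2-(a_0+n\alpha)\log\tau\Big].
$$

Here and in (2.1), (2.3) and (3.3), the final bracket is present only when the precision is unknown. Otherwise $\tau\equiv1$. The square-root parameterization follows Challis and Barber (2013). For $w\in[0,\infty)^n$, let

$$
\Sigma(w)=(\Lambda+\mathbf X^\top\mathrm{diag}(w)\mathbf X)^{-1},\qquad v_i(w)=\mathbf x_i^\top\Sigma(w)\mathbf x_i .
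$$

**Proposition 1 (Fixed points).** *Suppose the rows of $\mathbf X$ are nonzero. Let $u_i=-f_m$ and $w_i=f_s/s_i$, evaluated at $(\tau y_i,m_i,s_i)$. The stationary points of $F$ are the solutions of*

$$
L^2=\Sigma(w),\qquad \Lambda\mu=\mathbf X^\top u,\qquad\big[\tau y^\top u+b_0\tau^2=a_0+n\alpha\big].\tag{2.1}
$$

*For tangent sites, these are exactly the fixed points $\xi^\star$ of TAVIE-SSG. The variational law of $\beta$ has mean $\mu/\tau$ and scale matrix $L^2/\tau^2$. With parameter-free factors of the likelihood omitted, the ELBO is $\mathsf L(\xi^\star)=-F$, up to $\mathcal O(\log n)$ if the precision is unknown.*

### 2.3 The Scalar System

The inputs are a number $\delta>0$, two probability measures $P,P_0$ on $(0,\infty)$, and a random pair $(Z_0,Y)$ with $Z_0\sim\mathcal N(0,1)$. Assumption 3 ties them to the data. Let $R(t)=\int(\lambda+t)^{-1}dP(\lambda)$. Given $\kappa,\gamma,\sigma\ge0$ and $\eta\in\mathbb R$, set

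$$
\chi=R(\gamma),\quad \omega=R(\kappa),\quad q=\eta\int\frac{dP_0}{\lambda+\kappa},\quad r^2=\int\frac{\eta^2dP_0+\sigma^2dP}{(\lambda+\kappa)^2}-q^2 .
$$

Let $g=qZ_0+rZ$, where $Z\sim\mathcal N(0,1)$ is independent of $(Z_0,Y)$. Consider the one-observation problem

$$
(M,S)=\arg\min_{m\in\mathbb R,\ s>0}\Big\{f(\tau Y,m,s)+\frac{(m-g)^2}{2\omega}+\frac{s^2}{2\chi}-\log s\Big\}.\tag{2.2}
$$

With derivatives evaluated at $(\tau Y,M,S)$, define

$$
U=-f_m=\frac{M-g}\omega,\qquad W=\frac{f_s}S=\frac1{S^2}-\frac1\chi,\qquad D=f_{mm}-\frac{f_{ms}^2}{f_{ss}+\chi^{-1}+S^{-2}} .
$$

These are functions of $(Y,g)$, and implicit differentiation gives $\partial_gU=-D/(1+\omega D)$. The *scalar system* is

$$
\gamma=\delta\,\mathbb E\frac W{1+\chi W},\quad \kappa=\delta\,\mathbb E\frac D{1+\omega D},\quad \sigma^2=\delta\,\mathbb EU^2,\quad \eta=\kappa q+\delta\,\mathbb E(Z_0U),\quad\big[\tau\,\mathbb E(YU)=\alpha\big].\tag{2.3}
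$$

## 3 Theoretical Results

### 3.1 A Uniform Law for Variational Covariances

Our first result needs neither a Gaussian design nor a model for the responses.

**Assumption 1 (Design and prior).** For a constant $K\ge2$, we have $K^{-1}\le n/p\le K$ and $K^{-1}I_p\preceq\Lambda\preceq KI_p$. The rows of $\mathbf X$ are independent and centered, with covariance $I_p/p$. Every $\psi$ that is 1-Lipschitz for $\|\cdot\|_F$ satisfies $\mathbb P(|\psi(\mathbf X)-\mathbb E\psi(\mathbf X)|>t)\le2e^{-pt^2/K}$.

The algorithm is equivariant under linear reparameterization, so a well-conditioned design covariance can be absorbed into $\Lambda$. Let $R_p(t)=p^{-1}\mathrm{tr}(\Lambda+t)^{-1}$, and let $(\gamma_w,\chi_w)$ be the unique solution of

$$
\chi_w=R_p(\gamma_w),\qquad\gamma_w=\frac1p\sum_i\frac{w_i}{1+\chi_ww_i}.
$$

Put $\bar v_i(w)=\chi_w/(1+\chi_ww_i)$ and $J(w)=\sum_i\log(1+\chi_ww_i)+\log|I_p+\gamma_w\Lambda^{-1}|-p\gamma_w\chi_w$.

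**Theorem 1 (Uniform law).** *Let Assumption 1 hold, and let $A$ be a deterministic $p\times p$ matrix with $\|A\|\le K$. There is $C=C(K)$ such that, with probability at least $1-4e^{-n}$, simultaneously for all $w\in[0,K]^n$,*

$$
\|v(w)-\bar v(w)\|+\big\|\mathrm{diag}\big(A\{\Sigma(w)-(\Lambda+\gamma_w)^{-1}\}A^\top\big)\big\|\le C,\tag{3.1}
$$

$$
\big|\log|\Lambda\Sigma(w)|+J(w)\big|\le C\sqrt n.\tag{3.2}
$$

Both norms in (3.1) are Euclidean norms of vectors. The order is optimal: for a Gaussian design with $\Lambda=I_p$, we have $\mathbb E\|v(0)-\bar v(0)\|^2=2n/p$. Thus choosing the weights after seeing the design costs only a constant factor.

**Corollary 1 (Reduction to an M-estimator).** *Let Assumption 1 hold and $\tau\equiv1$. Suppose $f$ is convex and $C^2$ in $(m,s)$, with $0\le f_s/s\le K$ and $|f_{ms}|\le K$, as in logistic regression. With probability at least $1-Ce^{-cn}$, the following holds for all responses simultaneously. The variational mean is within Euclidean distance $C$ of the minimizer of*

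$$
\sum_if^\chi(y_i,\mathbf x_i^\top\mu)+\tfrac12\mu^\top\Lambda\mu,\qquad f^\chi(y,m)=\min_{s>0}\Big\{f(y,m,s)+\frac{s^2}{2\chi}-\log s\Big\},
$$

*where $\chi=\chi_w$ at the fitted weights.*

### 3.2 The Exact Limit of the Variational Posterior

**Assumption 2 (Sites).** The function $f$ and its first two derivatives in $(m,s)$ are jointly continuous on $s>0$, and $|f_m|+|f_s|\le B(y)$ for a continuous $B$. If the precision is unknown, $f$ is a Type I tangent site and $B$ is constant. One of the following holds.

- **(C)** $f$ is convex in $(m,s)$, and $f_{mm}\le f_s/s$.
- **(T)** $f$ is the Student's-$t$ tangent site, and the precision is unknown.

Case (C) contains the Laplace, quantile, Binomial and Negative-Binomial models, for both tangent approximation and Gaussian VI (Section A).

**Assumption 3 (Data).** Assumption 1 holds with rows $\mathcal N_p(0,I_p/p)$, and $n/p\to\delta$. Moreover:

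1. $\|\beta_0\|^2/p\to\rho^2\in(0,\infty)$. The spectral distribution of $\Lambda$ converges weakly to $P$, and its spectral measure at $e=\beta_0/\|\beta_0\|$ converges weakly to $P_0$.
2. The vector $y$ is conditionally independent of $\mathbf X$ given $z_0=\sqrt p\,\mathbf Xe$. In probability, the empirical law of $(z_{0i},y_i)$ converges weakly to that of $(Z_0,Y)$, and the averages of $B(y_i)^2$ and $|f(y_i,0,1)|$ converge to the finite limits $\mathbb EB(Y)^2$ and $\mathbb E|f(Y,0,1)|$.
3. If the precision is unknown, the data follow a *linear model*: $y_i=\mathbf x_i^\top\beta_0+\varepsilon_i$, with i.i.d. errors of finite variance that are independent of $\mathbf X$. In case (T), the errors have a symmetric unimodal density.

The law of the data need not belong to the fitted family.

**Theorem 2 (Exact limit).** *Let Assumptions 2 and 3 hold. In case (T), suppose $\delta\ge\delta_0$, where $\delta_0$ depends only on $\nu,\alpha,K,\rho$ and the error law. The system (2.3) has a solution. It is unique in case (C); in case (T) we take the solution of Lemma D.1.*

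*With high probability, $F$ has exactly one stationary point $(\hat\tau,\hat\mu,\hat L)$, which is its global minimizer. Write $\hat\Sigma=\hat L^2$. The following limits hold in probability.*

*(i) $\hat\tau\to\tau$. For any deterministic $p^{-1/2}$-Lipschitz functions $\psi_p$, and $H\sim\mathcal N_p(0,I_p)$,*

$$
\psi_p(\hat\mu)-\mathbb E\,\psi_p\big((\Lambda+\kappa)^{-1}(\eta\beta_0/\rho+\sigma H)\big)\to0 .
$$

*(ii) For any deterministic $p\times p$ matrices $A$ of bounded norm,*

$$
p^{-1/2}\big\|\mathrm{diag}\big(A\{\hat\Sigma-(\Lambda+\gamma)^{-1}\}A^\top\big)\big\|\to0 .
$$

*(iii) The empirical law of $(z_{0i},y_i,\hat m_i,\hat s_i)$ converges weakly to the law of $(Z_0,Y,M,S)$.*

*(iv) $p^{-1}F(\hat\tau,\hat\mu,\hat L)\to F^\star$, where*

$$
\begin{aligned}
F^\star={}&\delta\,\mathbb Ef(\tau Y,M,S)+\frac12\int\frac{\lambda(\eta^2dP_0+\sigma^2dP)}{(\lambda+\kappa)^2}+\frac\delta2\mathbb E\log(1+\chi W)\\
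&+\frac12\int\log\Big(1+\frac\gamma\lambda\Big)dP-\gamma\chi-\big[\alpha\delta\log\tau\big].
\end{aligned}\tag{3.3}
$$

**Remark 1.** For Type I and Type II likelihoods, Theorem 1 of Roy et al. states that the iterates converge to a fixed point from every initialization. Theorem 2 therefore describes the output of the algorithm. In case (T), it shows that every initialization leads to the global maximizer of the ELBO.

**Remark 2.** The data contribute precision $\kappa$ to the mean and precision $\gamma$ to the reported variances. For tangent sites with $\sigma>0$, always $\gamma>\kappa$. Indeed, $M$ is then atomless given $Y$, so (A.1) gives $D<W$ almost surely. If $\kappa\ge\gamma$, then $\omega\le\chi$, and (2.3) gives $\kappa R(\kappa)<\gamma R(\gamma)$. This is impossible because $tR(t)$ is increasing.

## 4 The Limit in Action

Throughout this section, the hypotheses of Theorem 2 are in force.

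### 4.1 Calibrated Intervals without Calibrating $\alpha$

Evaluate $-f_m$ and the expression for $D$ at $(\hat\tau y_i,\hat m_i,\hat s_i)$, with $\chi$ replaced by $\mathrm{tr}\,\hat\Sigma/p$. Call the results $\hat u_i$ and $\hat D_i$. Let $\hat\sigma^2=\|\hat u\|^2/p$, and let $\hat\kappa$ be the largest nonnegative root of

$$
\hat\kappa=\frac1p\sum_i\frac{\hat D_i}{1+R_p(\hat\kappa)\hat D_i}.
$$

**Theorem 3 (Debiased intervals).** *Suppose $\sigma>0$. Let $c_1,\dots,c_p$ be unit vectors forming the rows of a deterministic matrix of bounded norm. Then $(\hat\kappa,\hat\sigma)\to(\kappa,\sigma)$ in probability, and for every $t>0$,*

$$
\frac1p\sum_j\mathbb 1\Big\{\big|c_j^\top\{(\Lambda+\hat\kappa)\hat\mu-\eta\beta_0/\rho\}\big|\le t\hat\sigma\Big\}\to\mathbb P(|Z|\le t)\quad\text{in probability}.
$$

*For a Type I or quantile tangent site under a linear model, one always has $\kappa,\sigma>0$ and $\eta=\kappa\tau\rho$. Hence the intervals*

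$$
\frac{c_j^\top(\Lambda+\hat\kappa)\hat\mu}{\hat\kappa\hat\tau}\ \pm\ t\,\frac{\hat\sigma}{\hat\kappa\hat\tau}
$$

*contain $c_j^\top\beta_0$ for a limiting fraction $\mathbb P(|Z|\le t)$ of the indices $j$.*

These intervals need one fit and one scalar root. They require no tuning of $\alpha$ and no knowledge of the error law. For Type II likelihoods, the first display gives intervals for $\beta_0$ up to a common scale factor. The construction parallels the observable adjustments of Bellec (2022) for M-estimators.

### 4.2 No Tempering Recovers the Posterior Mean

One might hope that a suitable $\alpha$, together with a rescaled prior, makes the variational mean asymptotically Bayes. It does not.

**Theorem 4 (Strict suboptimality).** *Let $\beta_0\sim\mathcal N_p(0,c_0\Lambda^{-1})$ be independent of $\mathbf X$, for any $c_0>0$. Consider either*

*(a) the Laplace or Student's-$t$ tangent site, with data from a linear model; or*

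*(b) the Binomial or Negative-Binomial tangent site, with data from that model.*

*Then, whatever the value of $\alpha$,*

$$
\liminf_{n\to\infty}\ p^{-1}\,\mathbb E\big\|\hat\mu/\hat\tau-\mathbb E(\beta_0\mid\mathbf X,y)\big\|^2>0 .
$$

The proof identifies the only score $U$ that could be optimal, by the Cauchy–Schwarz argument familiar from optimal M-estimation (Bean et al., 2013; Taheri et al., 2021). It then shows that a tangent site never produces this score.

### 4.3 Approximation Gaps

Let $\mathsf L_{\rm true}(\xi^\star)$ be the ELBO of the fitted Gaussian under the tempered likelihood itself, without minorization.

**Corollary 2 (Exact gaps).** *For a tangent site in case (C) with $\tau\equiv1$, and possibly misspecified data,*

$$
\frac{\mathsf L_{\rm true}(\xi^\star)-\mathsf L(\xi^\star)}p\to\delta\,\mathbb E\{f(Y,M,S)-f(Y,M+SZ',0)\}>0
$$

*in probability, where $Z'$ is an independent standard normal variable.*

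*For logistic regression with $\alpha=1$, $\Lambda=\rho^{-2}I_p$, and $(\beta_0,y)$ drawn from the Bayesian model,*

$$
p^{-1}\,\mathbb E\{\log p(y\mid\mathbf X)-\mathsf L(\xi^\star)\}\to F^\star+\mathcal E\in(0,\infty).
$$

*Here, with $\mathrm{Ent}$ the binary entropy,*

$$
\mathcal E=\sup_{0\le t<1}\Big\{\frac{t+\log(1-t)}2-\delta\,\mathbb E\,\mathrm{Ent}\Big(\mathbb E_Z\,\mathrm{expit}\big(\rho\sqrt t\,Z_0+\rho\sqrt{1-t}\,Z\big)\Big)\Big\}.
$$

The simulations of Roy et al., run under a different scaling, suggested a gap of order $(p/2)\log n$. In the present regime the logistic gap has no logarithmic factor, and it has the same order as the log evidence.

## 5 Discussion

In the proportional regime, the $p(p+1)/2$ covariance parameters of a tangent approximation affect its mean only through the scalar $\chi$. This is what makes an exact theory possible.

Several restrictions remain. First, Theorem 1 allows non-Gaussian designs, but Theorem 2 is proved only for Gaussian ones. Second, the Student's-$t$ threshold $\delta_0$ is not explicit, and we do not identify the limit below it. Third, the prior precision is bounded away from zero, which excludes flat priors. Finally, Theorem 3 concerns coverage averaged over contrasts, and for a correlated design it requires the design covariance to be known.

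## Supplementary Materials

## A Discussion on Assumptions

Write $\ell(z)=-h(z^2)$. For the Laplace and Type II models, $\ell$ is even, convex and Lipschitz. Hence $\ell(\sqrt{z^2+s^2})$ is convex and Lipschitz in $(z,s)$. For every tangent site,

$$
f_s/s-f_{mm}=4\alpha b\,z^2h''(z^2+s^2)\ge0,\tag{A.1}
$$

where $(z,b)=(y-m,1)$ for Type I and $(z,b)=(m,b_y)$ for Type II. This verifies (C), with $B$ constant or a multiple of $b_y$. Linear terms do not affect the argument.

For Gaussian VI with a convex Lipschitz negative log-likelihood, averaging preserves convexity and the Lipschitz bound, and the heat equation gives $f_s/s=f_{mm}$. The Student's-$t$ site has bounded first and second derivatives. In all cases $f_s\ge0$.

Assumption 3(2) follows from the law of large numbers for the linear, Binomial and Negative-Binomial models. It implies that the numbers $B(y_i)^2$ are uniformly integrable under their empirical law, which we use repeatedly.

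## B Proof of Proposition 1

The gradient of $F$ over symmetric matrices $L$ is $\frac12(QL+LQ)-L^{-1}$, where $Q=\Sigma(w)^{-1}$. For $L\succ0$, the resulting Lyapunov equation has the unique solution $Q=L^{-2}$. The derivatives in $\mu$ and $\tau$ give the other two equations in (2.1).

For Type II, put $\xi_i^2=m_i^2+s_i^2$. Then $w_i=-2\alpha b_{y_i}h'(\xi_i^2)$ and $u_i=\alpha(a_{y_i}-b_{y_i}/2)-w_im_i$, so (2.1) is the TAVIE-SSG fixed-point equation. The expected log minorizer under $\mathcal N_p(\mu,L^2)$ is $-\sum_if$, and the rest of $F$ is the Kullback–Leibler divergence from the prior. Thus $\mathsf L(\xi)=-F$. The other cases with known precision are identical.

For unknown precision, put $z_i=\tau y_i-m_i$, $\xi_i^2=z_i^2+s_i^2$ and $a_\alpha=a_0+n\alpha$. Then $w_i=-2\alpha h'(\xi_i^2)$ and $u_i=w_iz_i$. The last two equations of (2.1) become

$$
\mu/\tau=\Sigma(w)\mathbf X^\top\mathrm{diag}(w)y,\qquad\tau^2=a_\alpha/b_\alpha,\qquad b_\alpha=b_0+y^\top\mathrm{diag}(w)(y-\mathbf X\mu/\tau),
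$$

which is again the fixed-point equation. Normal-Gamma integration and Stirling's formula give

$$
\mathsf L(\xi)=-\sum_if+\tfrac12\sum_iw_i\xi_i^2+\tfrac12\log|\Lambda L^2|+a_\alpha\log\tau-\tfrac12a_\alpha+\mathcal O(\log n).
$$

By (2.1), $\sum_iw_is_i^2=p-\mathrm{tr}(\Lambda L^2)$ and

$$
\sum_iw_iz_i^2=a_\alpha-b_0\tau^2-\mu^\top\Lambda\mu.\tag{B.1}
$$

Substitution gives $\mathsf L(\xi)=-F+\mathcal O(\log n)$. ∎

## C The Uniform Law

### C.1 Lemma for Theorem 1

On $(0,R_p(0)]$, define $\Phi_p(\chi)=\chi R_p^{-1}(\chi)$ and $N_w(\chi)=p^{-1}\sum_i\chi w_i/(1+\chi w_i)$.

**Lemma C.1 (Stability).** *The pair $(\gamma_w,\chi_w)$ exists and is unique, and $|\chi-\chi_w|\le K|\Phi_p(\chi)-N_w(\chi)|$ on this interval.*

*Proof.* The defining equations amount to $\Phi_p=N_w$. The function $N_w$ is nondecreasing and tends to zero at zero. The function $\Phi_p$ decreases from 1 to 0. Its slope is at most $-1/K$, because

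$$
\{tR_p(t)\}'=p^{-1}\mathrm{tr}\,\Lambda(\Lambda+t)^{-2}\ge-R_p'(t)/K.\qquad∎
$$

### C.2 Proof of Theorem 1

Let $T(w,\mathbf X)\in\mathbb R^{n+p}$ list $v(w)$ and $\mathrm{diag}(A\Sigma(w)A^\top)$. Let $\bar T(w)$ list their approximations in (3.1).

*Bias for fixed weights.* Fix $w\in[0,K]^n$ and write $\Sigma=\Sigma(w)$. Let $\Sigma_{-i}$ omit row $i$, and put $t_i=\mathbf x_i^\top\Sigma_{-i}\mathbf x_i$ and $\chi_0=\mathbb E\,\mathrm{tr}\,\Sigma/p$. The Sherman–Morrison formula gives

$$
v_i=\frac{t_i}{1+w_it_i},\qquad\Sigma_{-i}-\Sigma=\frac{w_i\Sigma_{-i}\mathbf x_i\mathbf x_i^\top\Sigma_{-i}}{1+w_it_i},\qquad0\le\mathrm{tr}(\Sigma_{-i}-\Sigma)\le K .
$$

By the Efron–Stein inequality, $\mathrm{Var}(\mathrm{tr}\,\Sigma/p)\le C/p$. Given the other rows, $t_i$ has mean $\mathrm{tr}\,\Sigma_{-i}/p\le K$, and $\sqrt{t_i}$ is $\sqrt K$-Lipschitz in $\mathbf x_i$. Concentration therefore gives $\mathbb E(t_i-\chi_0)^2\le C/p$. In particular,

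$$
|\mathbb Ev_i-\chi_0/(1+\chi_0w_i)|\le Cp^{-1/2}.
$$

Put $\gamma_0=p^{-1}\sum_iw_i/(1+\chi_0w_i)$ and $\Sigma_0=(\Lambda+\gamma_0)^{-1}$. The resolvent identity reads

$$
\Sigma-\Sigma_0=\sum_iw_i\Sigma_0\Big\{\frac{\Sigma}{p(1+\chi_0w_i)}-\frac{\mathbf x_i\mathbf x_i^\top\Sigma_{-i}}{1+t_iw_i}\Big\}.
$$

Take the expected quadratic form at a unit vector $a$. The linear forms $a^\top\Sigma_0\mathbf x_i$ and $\mathbf x_i^\top\Sigma_{-i}a$ have $L^4$ norms at most $Cp^{-1/2}$. By Hölder's inequality, replacing $t_i$ by $\chi_0$ changes the $i$th term by at most $Cp^{-3/2}$. What remains is a bounded multiple of $p^{-1}\mathbb E\,a^\top\Sigma_0(\Sigma-\Sigma_{-i})a=\mathcal O(p^{-2})$. Hence $\|\mathbb E\Sigma-\Sigma_0\|\le Cp^{-1/2}$.

It follows that $\chi_1=R_p(\gamma_0)$ is within $Cp^{-1/2}$ of $\chi_0$. Then $\Phi_p(\chi_1)=\chi_1\gamma_0=N_w(\chi_1)+\mathcal O(p^{-1/2})$. By Lemma C.1, both $\chi_0-\chi_w$ and $\gamma_0-\gamma_w$ are $\mathcal O(p^{-1/2})$. Thus $\|\mathbb ET(w,\mathbf X)-\bar T(w)\|\le C$.

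*Uniform fluctuations.* A net argument for the centered 1-Lipschitz functions $a^\top\mathbf Xb$ gives $\mathbb P(\|\mathbf X\|>C_0)\le2e^{-n}$. Let $\mathbf X^\circ$ be the Frobenius projection of $\mathbf X$ onto the convex set $\{\|\mathbf X\|\le C_0\}$. This projection is 1-Lipschitz. Since $\mathbb E\|T\|^2\le Cn$, replacing $\mathbf X$ by $\mathbf X^\circ$ changes $\mathbb ET$ by at most $C$.

On that convex set, the derivative of $T(w,\cdot)$ in a direction $E$ consists of diagonals of a fixed number of matrix products. Each product contains one factor $E$ or $E^\top$. Its other factors are among $\mathbf X$, $A$, their transposes, $\mathrm{diag}(w)$ and $\Sigma(w)$. These have bounded operator norm and are Lipschitz in $w$ from $\|\cdot\|_\infty$ to the operator norm. Consequently $T(w,\cdot)$ is $C$-Lipschitz, and $T(w,\cdot)-T(w',\cdot)$ is $C\|w-w'\|_\infty$-Lipschitz.

For $a$ in the unit ball of $\mathbb R^{n+p}$, set

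$$
\mathcal Z(w,a)=a^\top\{T(w,\mathbf X^\circ)-\mathbb ET(w,\mathbf X^\circ)\}.
$$

This process vanishes at $a=0$. By Assumption 1, it has sub-Gaussian increments for the metric $Cp^{-1/2}d$, where $d=\|w-w'\|_\infty+\|a-a'\|$. The index set has bounded $d$-diameter and can be covered by $(C/t)^{2n+p}$ balls of $d$-radius $t$. The tail form of Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) gives

$$
\sup|\mathcal Z|\le Cp^{-1/2}\big(\sqrt{2n+p}+\sqrt n\big)\le C
$$

with probability at least $1-2e^{-n}$. This proves (3.1).

*Determinants.* The expression defining $J$ is stationary in $(\gamma,\chi)$ at $(\gamma_w,\chi_w)$, so $\partial J/\partial w_i=\bar v_i$. Also $\partial\log|\Sigma(w)|/\partial w_i=-v_i$. Therefore

$$
\log|\Lambda\Sigma(w)|+J(w)=\int_0^1w^\top\{\bar v(tw)-v(tw)\}\,dt,\tag{C.1}
$$

and (3.2) follows from (3.1). ∎

### C.3 Proof of Corollary 1

Work on the event of Theorem 1, intersected with $\{\|\mathbf X\|\le C_0\}$ and $\{\min_i\|\mathbf x_i\|\ge1/2\}$. At the fitted weights, $\hat s_i^2=v_i$ and $\bar v_i$ are bounded below.

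The function of $s$ minimized in $f^\chi(y_i,\hat m_i)$ is $K^{-1}$-strongly convex. Its derivative at $\hat s_i$ is $(v_i-\bar v_i)/(\bar v_i\hat s_i)$. By (3.1), its minimizers $S_i$ satisfy $\|S-\hat s\|\le C$.

Now $\partial_mf^\chi(y_i,\hat m_i)=f_m(y_i,\hat m_i,S_i)$. By (2.1) and the bound on $f_{ms}$, the reduced objective has gradient of norm at most $C$ at $\hat\mu$. That objective is $K^{-1}$-strongly convex, which gives the claim. ∎

### C.4 Unbounded Weights

**Lemma C.2.** *Under Assumption 3, let $w$ be random, with $0\le w_i\le C\{1+B(y_i)^2\}$. Suppose its empirical law converges weakly, in probability, to the law of $W$. Then the left sides of (3.1) and (3.2) are $o_P(\sqrt p)$ and $o_P(p)$. Moreover, $(\gamma_w,\chi_w)$ converges in probability to the unique solution of $\chi=R(\gamma)$, $\gamma=\delta\,\mathbb E\{W/(1+\chi W)\}$.*

*Proof.* With high probability, $\gamma_w\le p^{-1}\sum_iw_i\le C$. Every subsequential limit solves the limiting equation. Its solution is unique by the argument of Lemma C.1.

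Truncating the weights at a level $b$ changes $k\le Cn/b$ of them. It changes $\Sigma(w)$ by a matrix of rank at most $k$ and norm at most $K$, so it changes $T$ by at most $C\sqrt k$. By Lemma C.1, it changes $\chi_w$, and hence $\gamma_w$, by at most $Ck/p$. It therefore changes $\bar T$ by at most $C\sqrt k$. These constants do not depend on $b$.

Apply Theorem 1 to the truncated weights, and then let $b\to\infty$. This proves the claim about (3.1), uniformly along $tw$ for $t\in[0,1]$. The claim about (3.2) follows from (C.1), because the $v_i-\bar v_i$ are bounded and the $w_i$ are uniformly integrable. ∎

## D The Exact Limit

### D.1 Lemmata for Theorem 2

Call a solution of (2.3) *stable* if the objective in (2.2) is strongly convex, the function $\partial_gU$ is bounded, and

$$
\vartheta:=\delta\,\mathbb E(\partial_gU)^2\int\frac{dP}{(\lambda+\kappa)^2}<1 .
$$

The relation $S^{-2}-\chi^{-1}=f_s/S\le B/S$ gives

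$$
0\le W\le B(B+\chi^{-1/2}),\qquad S^2=\chi/(1+\chi W)\le\chi.\tag{D.1}
$$

In case (T), we have $\ell'(z)=(\nu+1)z/(\nu+z^2)$, and we use three facts.

- **(T1)** $\mathbb E\ell''(\tau\varepsilon-dZ)>0$ for all $\tau,d\ge0$. Indeed, a sum of independent symmetric unimodal variables is symmetric unimodal, hence a mixture of uniform laws on intervals $[-t,t]$. The mean of $\ell''$ on such an interval is $\ell'(t)/t>0$.
- **(T2)** The function $\tau\mapsto\mathbb E\{\tau\varepsilon\,\ell'(\tau\varepsilon)\}$ increases strictly from 0 to $\nu+1$. It equals 1 at a unique point $\tau_\infty$.
- **(T3)** $\mathbb E\{\varepsilon^2\ell''(\tau_\infty\varepsilon)\}+\tau_\infty^{-2}>0$. This follows from (T2), because $z^2\ell''(z)+z\ell'(z)>0$ for $z\ne0$.

In the analysis of (T) in Lemmata D.1 and D.3, the constants $c,C$ are also independent of $\delta$.

**Lemma D.1 (Solvability).** *In case (C), the system (2.3) has a solution, and every solution is stable. In case (T), for each small $\iota>0$ and all large $\delta$, it has a stable solution satisfying*

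$$
|\tau-\tau_\infty|\le\iota,\quad \kappa,\gamma\ge c\delta,\quad(\tau\rho-q)^2+r^2\le C/\delta,\quad\mathbb ED\ge c,\quad\mathbb P(W>c)>\tfrac12 .
$$

*Proof.* We use the Poincaré–Miranda theorem: a continuous map on a box has a zero if its $j$th component is nonpositive on the lower $j$th face and nonnegative on the upper one. The components are the left sides minus the right sides in (2.3). They are continuous by dominated convergence.

*Case (C).* Here $0\le D\le W$ and $\chi^{-1}\le K+\gamma$. By (D.1), the first two right sides lie between 0 and $\delta\,\mathbb E\{B(B+\sqrt{K+\gamma})\}$. So the sign conditions hold for $(\kappa,\gamma)\in[0,\bar\gamma]^2$ with $\bar\gamma$ large. They hold for $\sigma^2\in[0,\delta\,\mathbb EB^2]$ because $|U|\le B$. They hold for $\eta$ in a large interval, because $\mathbb E(Z_0U)$ is bounded and

$$
\eta-\kappa q=\eta\int\frac\lambda{\lambda+\kappa}\,dP_0 .\tag{D.2}
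$$

If the precision is unknown, this box does not depend on $\tau$. Uniformly on it, $\tau\mathbb E(YU)\to0$ as $\tau\to0$, and $\mathbb E(YU)\to\alpha\ell'(\infty)\mathbb E|Y|>0$ as $\tau\to\infty$. This supplies the last pair of faces.

For any solution, $0\le-\partial_gU\le1/\omega$. Hence $\vartheta\le\omega^{-1}\int\kappa(\lambda+\kappa)^{-2}dP<1$.

*Case (T).* Under a linear model, $Y=\rho Z_0+\varepsilon$, and $U$ is a function $U_0$ of

$$
\tau Y-g=\tau\varepsilon+(\tau\rho-q)Z_0-rZ .
$$

Gaussian integration by parts in $Z_0$ shows that, given the equation for $\kappa$, the equation for $\eta$ is equivalent to

$$
\eta=\kappa\tau\rho.\tag{D.3}
$$

Impose (D.3). Put $\kappa_\infty=\alpha\mathbb E\ell''(\tau_\infty\varepsilon)>0$ and $\gamma_\infty=\alpha\mathbb E\{(\nu+1)/(\nu+\tau_\infty^2\varepsilon^2)\}$. Consider the box

$$
\kappa/\delta\in[\kappa_\infty/2,2\kappa_\infty],\quad\gamma/\delta\in[\gamma_\infty/2,2\gamma_\infty],\quad\sigma^2\in[0,\delta B^2],\quad|\tau-\tau_\infty|\le\iota .
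$$

On it, $\omega$, $\chi$ and $(\tau\rho-q)^2+r^2$ are $\mathcal O(1/\delta)$. Since $f$ has a bounded Hessian, for large $\delta$ the objective in (2.2) is strongly convex, $D$ and $\partial_gU$ are bounded, and $\vartheta=\mathcal O(1/\delta)$.

As $\delta\to\infty$, uniformly on the box, $(U,D,W)$ converges boundedly in probability to

$$
\alpha\big(\ell'(\tau\varepsilon),\ \ell''(\tau\varepsilon),\ (\nu+1)/(\nu+\tau^2\varepsilon^2)\big).
$$

For small $\iota$, this gives the sign conditions for $\kappa$ and $\gamma$. Those for $\sigma$ follow from $|U|\le B$, and those for $\tau$ from (T2). The same convergence gives the stated bounds on $D$ and $W$. ∎

For vectors or matrices indexed by $n$ and $k$, write $a\approx b$ if $\|a-b\|_F/\sqrt p\to0$ in probability, as $n\to\infty$ and then $k\to\infty$. Gradients of $F$ are taken in the coordinates $(\sqrt p\,\tau,\mu,L)$.

Fix a stable solution with $\sigma>0$, so that $r>0$. Let $\Pi=I_p-ee^\top$. Choose a deterministic $\mu^0$, orthogonal to $e$ and $(\Lambda+\kappa)^{-1}e$, with $\|\mu^0\|^2=r^2p$. Set $u^{-1}=0$ and iterate

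$$
\begin{aligned}
\zeta^k&=\mathbf X\Pi\mu^k-\omega u^{k-1},& u^k&=U(y,qz_0+\zeta^k),\\
H^{k+1}&=\Pi\mathbf X^\top u^k+\kappa\Pi\mu^k,& \mu^{k+1}&=(\Lambda+\kappa)^{-1}(\sqrt p\,\eta e+H^{k+1}).
\end{aligned}\tag{D.4}
$$

Let $M^k,S^k,w^k$ be the functions $M,S,W$ evaluated entrywise at $(y,qz_0+\zeta^k)$. Put $L^k=\Sigma(w^k)^{1/2}$ and $s_i^k=\|L^k\mathbf x_i\|$.

If $\sigma=0$, then $U=0$ almost surely, and (D.2) forces $\eta=q=r=0$. In that case take $\mu^k=H^k=0$ and $\zeta^k=0$, keeping the other definitions.

**Lemma D.2 (Approximate stationary points).** *For fixed $k\ge1$, conclusions (i) and (ii) of Theorem 2 hold for $(\tau,\mu^k,L^k)$, and (iii) holds for $(M^k,S^k)$. Moreover,*

$$
\mathbf X\mu^k\approx M^k,\qquad s^k\approx S^k,\qquad\nabla F(\tau,\mu^k,L^k)\approx0,
$$

*and $p^{-1}F(\tau,\mu^k,L^k)\to F^\star$ in the same iterated limit.*

*Proof.* If $\sigma=0$, the conclusions of the first two steps are immediate, and the remaining steps are unchanged.

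*State evolution.* Condition on $(z_0,y)$, passing to subsequences along which Assumption 3(2) holds almost surely. On $e^\perp$, the matrix $\mathbf X\Pi$ has independent $\mathcal N(0,1/p)$ entries. The recursion (D.4) is an approximate message passing iteration with uniformly Lipschitz nonlinearities. Assumption 3 ensures that their normalized Gaussian inner products converge.

Theorem 1 and Corollary 2 of Berthier et al. (2020) then give the following. For uniformly pseudo-Lipschitz test functions, finitely many iterates $\zeta^j$ and $H^j$ behave asymptotically as two independent centered Gaussian arrays with i.i.d. coordinates and covariances

$$
\mathrm{Cov}(\zeta^j,\zeta^k)=\lim p^{-1}\mathbb E\langle\Pi\mu^j,\Pi\mu^k\rangle,\qquad\mathrm{Cov}(H^{j+1},H^{k+1})=\lim p^{-1}\mathbb E\langle u^j,u^k\rangle .
$$

The right sides are computed with the Gaussian arrays as inputs. The result requires the memory coefficients to be the limits of $p^{-1}$ times the expected divergences of the nonlinearities.

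By induction using (2.3), the variances are $r^2$ and $\sigma^2$ at every step, and the divergence limits are $\omega$ and $-\kappa$, as (D.4) requires. This proves (i) and (iii), and shows that $e^\top\mu^k/\sqrt p\to q$.

*Convergence of the iterates.* Let $G,G'$ be centered jointly Gaussian variables of equal variance, and let $\varphi$ be Lipschitz. Then

$$
\mathbb E\{\varphi(G)-\varphi(G')\}^2\le\mathbb E\varphi'(G)^2\ \mathbb E(G-G')^2 .
$$

This follows from the Hermite expansion and the bound $1-t^j\le j(1-t)$ for $|t|\le1$.

Apply it conditionally on $(Z_0,Y)$. The limiting variance $\Delta_k$ of $\zeta^k-\zeta^{k-1}$ satisfies $\Delta_{k+1}\le\vartheta\Delta_k$ for $k\ge1$. Hence $u^k\approx u^{k-1}$ and $H^{k+1}\approx H^k$. Using (D.4) and the equation for $\eta$, we obtain

$$
\mathbf X\mu^k\approx qz_0+\zeta^k+\omega u^k=M^k,\qquad\mathbf X^\top u^k\approx\sqrt p\,(\eta-\kappa q)e+H^{k+1}-\kappa\Pi\mu^k\approx\Lambda\mu^k.\tag{D.5}
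$$

*The covariance.* The weights $w^k$ depend on $\mathbf X$, but (D.1) allows us to apply Lemma C.2. By the equation for $\gamma$, the limit in that lemma is our pair $(\gamma,\chi)$. This proves (ii) and, by (D.1), also $s^k\approx S^k$.

*The gradient.* The empirical laws of $(y_i,M_i^k,S_i^k)$ are tight in $\{s>0\}$. The derivatives $f_m,f_s$ are continuous there and bounded by $B$. Uniform integrability therefore gives the following implication. If $\tau'\to\tau$, $m\approx M^k$ and $s\approx S^k$, then, entrywise,

$$
f_m(\tau'y,m,s)\approx-u^k,\qquad f_s(\tau'y,m,s)\approx w^kS^k.\tag{D.6}
$$

Together with (D.5), this yields $\nabla_\mu F\approx0$. If the precision is unknown, it also yields $p^{-1}\partial_\tau F\to\delta\,\mathbb E(YU)-\delta\alpha/\tau=0$.

By the definition of $L^k$, the gradient in $L$ is the symmetric part of

$$
\sum_i(f_s-w_i^ks_i^k)\,\frac{L^k\mathbf x_i}{s_i^k}\,\mathbf x_i^\top .
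$$

The vectors $L^k\mathbf x_i/s_i^k$ have unit length, so its Frobenius norm is at most $\|\mathbf X\|\,\|f_s-w^ks^k\|$. Both $w_i^ks_i^k$ and $w_i^kS_i^k$ are at most $(w_i^k)^{1/2}\le C\{1+B(y_i)\}$. Thus $s^k\approx S^k$ implies $w^ks^k\approx w^kS^k$, and (D.6) gives $\nabla_LF\approx0$.

*The value.* The Lipschitz bound on $f$ and uniform integrability show that the average site cost tends to $\mathbb Ef(\tau Y,M,S)$. State evolution gives the limit of $p^{-1}\mu^{k\top}\Lambda\mu^k$. Lemma C.2 gives $p^{-1}\mathrm{tr}\{\Lambda\Sigma(w^k)\}-1\to-\gamma\chi$ and

$$
-p^{-1}\log|\Lambda\Sigma(w^k)|\to\delta\,\mathbb E\log(1+\chi W)+\int\log(1+\gamma/\lambda)\,dP-\gamma\chi .
$$

These terms sum to (3.3). ∎

**Lemma D.3 (Student's-$t$ landscape).** *In case (T), define the convex set*

$$
\mathcal U=\{(\tau,\mu,L):\ |\tau-\tau_\infty|\le\iota,\ \ \|\mu-\tau\beta_0\|\le\iota\sqrt p,\ \ 0\prec L\preceq\iota I_p\}.
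$$

*For small $\iota$ and all large $\delta$, with high probability, $\mathcal U$ contains every stationary point of $F$, and $F$ is $c$-strongly convex on $\mathcal U$. For each fixed $k\ge1$, with high probability it also contains $(\tau,\mu^k,L^k)$.*

*Proof.* Write $o_\delta(1)$ for a bound that tends to zero as $\delta\to\infty$. We work on the event that $\max_i\|\mathbf x_i\|^2\le2$ and $\|\mathbf X\|\le3\sqrt\delta$.

*Uniform control of projections.* For a $p\times2$ matrix $Q$ with orthonormal columns, let $d_Q$ be the 2-Wasserstein distance between the empirical law of $(\varepsilon_i,\sqrt p\,Q^\top\mathbf x_i)$ and $\mathrm{Law}(\varepsilon)\otimes\mathcal N_2(0,I_2)$.

Given the errors, $d_Q$ is an $n^{-1/2}$-Lipschitz function of the standard Gaussian matrix $\sqrt p\,\mathbf X$. Its conditional mean does not depend on $Q$ and tends to zero by the law of large numbers. Also, $d_Q$ is $C$-Lipschitz in $Q$. Take a $\delta^{-1/2}$-net of size at most $(C\sqrt\delta)^{2p}$. Gaussian concentration and a union bound give, with high probability,

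$$
\sup_Qd_Q\le C\sqrt{(\log\delta)/\delta}.\tag{D.7}
$$

Consider any jointly continuous, compactly parameterized family of functions with uniformly quadratic growth. By (D.7), their empirical means are within $o_\delta(1)$ of their expectations, uniformly in $Q$ and the parameter.

The laws of $\tau\varepsilon-dZ$ with $\tau^2+d^2=1$ form a compact family of atomless laws. Put $\pi_0=\nu/(4+2\nu)$. By (D.7), there is $t>0$ such that, for large $\delta$ and all $(\tau,\Delta)\ne0$,

$$
\#\big\{i:|\tau\varepsilon_i-\mathbf x_i^\top\Delta|\le t(\tau^2+\|\Delta\|^2/p)^{1/2}\big\}<\pi_0n/2.\tag{D.8}
$$

Taking $\tau=0$ shows that

$$
\sum_{i\in I}\mathbf x_i\mathbf x_i^\top\succeq c\delta I_p\quad\text{whenever }\#I\ge\pi_0n.\tag{D.9}
$$

*Localization.* At a stationary point, put $\Delta=\mu-\tau\beta_0$, $d=\|\Delta\|/\sqrt p$ and $z_i=\tau\varepsilon_i-\mathbf x_i^\top\Delta$. Then

$$
w_i=\frac{\alpha(\nu+1)}{\nu+z_i^2+s_i^2},\qquad s_i^2\le2K .
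$$

If $|z_i|$ exceeds a suitable constant $C_1$, then $w_iz_i^2\ge\alpha(1+\nu/2)$. But (B.1) gives $\sum_iw_iz_i^2\le a_0+n\alpha$. Hence at least $\pi_0n$ indices satisfy $|z_i|\le C_1$.

By (D.8), this implies $\tau^2+d^2\le C$. Those indices also have $w_i\ge c$, so (D.9) gives $\|L^2\|\le C/\delta$. Therefore $s_i^2\le C/\delta$. Since $\|\mu\|^2\le Cp$, equation (B.1) and the identity $\Delta^\top\mathbf X^\top u=\Delta^\top\Lambda\mu$ become

$$
\frac1n\sum_iz_i\ell'(z_i)=1+\mathcal O(1/\delta),\qquad\frac1n\sum_i\ell'(z_i)\,\mathbf x_i^\top\Delta=\mathcal O(1/\delta).
$$

Let $z=\tau\varepsilon-dZ$. By (D.7) and Gaussian integration by parts,

$$
\mathbb E\{z\ell'(z)\}=1+o_\delta(1),\qquad d^2\,\mathbb E\ell''(z)=o_\delta(1).
$$

By (T1) and compactness, $d=o_\delta(1)$. Then (T2) gives $\tau=\tau_\infty+o_\delta(1)$. So the stationary point lies in $\mathcal U$.

For the constructed point, $\|\mu^k-\tau\beta_0\|^2/p\to(\tau\rho-q)^2+r^2\le C/\delta$. At least half of the weights $w_i^k$ exceed $c$, so (D.9) gives $\|L^k\|^2\le C/\delta$. It too lies in $\mathcal U$.

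*Curvature.* On $\mathcal U$ we have $s_i\le2\iota$. For a direction $(\tau',\mu',L')$, put $\Delta'=\mu'-\tau'\beta_0$, $d'=\|\Delta'\|/\sqrt p$ and $z_i'=\tau'\varepsilon_i-\mathbf x_i^\top\Delta'$. The second derivative of the $i$th site cost is

$$
w_i\Big\{z_i'^2+\|L'\mathbf x_i\|^2-\frac{2(z_iz_i'+\langle L\mathbf x_i,L'\mathbf x_i\rangle)^2}{\nu+z_i^2+s_i^2}\Big\}.
$$

The square in the numerator is at most $(1+s_i)z_i^2z_i'^2+(s_i+s_i^2)\|L'\mathbf x_i\|^2$. For small $\iota$, the resulting coefficient of $\|L'\mathbf x_i\|^2$ is nonnegative. The second derivative is therefore at least $\alpha\{\ell''(z_i)-C\iota\}z_i'^2$. Hence that of $F$ is at least

$$
\frac{\|\mu'\|^2+\|L'\|_F^2}K+n\alpha\Big\{\frac1n\sum_i(\ell''(z_i)-C\iota)z_i'^2+\frac{\tau'^2}{\tau^2}\Big\}.
$$

Normalize $\tau'^2+d'^2=1$, and apply (D.7) to a plane containing $\Delta$ and $\Delta'$. As $\iota\to0$ and $\delta\to\infty$, the expression in braces is uniformly approximated by

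$$
d'^2\,\mathbb E\ell''(\tau_\infty\varepsilon)+\tau'^2\big(\mathbb E\{\varepsilon^2\ell''(\tau_\infty\varepsilon)\}+\tau_\infty^{-2}\big).
$$

This is bounded below by a positive constant, by (T1) and (T3). ∎

### D.2 Proof of Theorem 2

The site costs are bounded below by a function of linear growth. The remaining terms of $F$ grow quadratically and diverge at the boundary of its domain. Hence $F$ attains its minimum. Write $\hat x$ for a minimizer and $x^k$ for the point of Lemma D.2.

In case (C), the site costs are convex in $(\tau,\mu,L)$, because $f_s\ge0$ and $L\mapsto\|L\mathbf x_i\|$ is convex. So $F$ is strictly convex, and $\hat x$ is its only stationary point. It is $c$-strongly convex wherever its precision argument is at most $2\tau$.

Move from $x^k$ toward $\hat x$ by the distance $d=\min\{\|\hat x-x^k\|,\tau\sqrt p\}$. The value of $F$ does not increase, so $cd^2/2\le d\,\|\nabla F(x^k)\|$. Thus $\hat x\approx x^k$.

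In case (T), Lemma D.3 gives uniqueness and $\|\hat x-x^k\|\le\|\nabla F(x^k)\|/c$. In both cases,

$$
0\le F(x^k)-F(\hat x)\le\|\nabla F(x^k)\|\,\|\hat x-x^k\|.
$$

Since $\|\hat L\|,\|L^k\|\le\sqrt K$, we also have $\hat\Sigma\approx\Sigma(w^k)$. Furthermore, $\|\hat s-s^k\|\le\|\mathbf X\|\,\|\hat L-L^k\|_F$. Conclusions (i)–(iv) now follow from Lemma D.2. By (D.6), we also obtain

$$
\hat u\approx u^k,\qquad\mathbf X\hat\mu-\omega\hat u\approx qz_0+\zeta^k.\tag{D.10}
$$

It remains to prove that (2.3) has only one solution in case (C). Every solution is stable, so every solution describes the same minimizer. By (i) and (ii), any two solutions share $\tau$, $q$ and $\chi$, and hence $\gamma$. By (iii), they share the laws of $U$ and $D$. This determines $\sigma$, and it determines $\kappa$ by the monotonicity argument of Lemma C.1. Finally, $q$ and $\kappa$ determine $\eta$. ∎

## E Proofs for Section 4

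### E.1 Proof of Theorem 3

By (D.10), $\hat\sigma\to\sigma$. By Theorem 2, the empirical law of the $\hat D_i$ converges to the law of $D$. Consider

$$
t\mapsto tR_p(t)-\frac1p\sum_i\frac{R_p(t)\hat D_i}{1+R_p(t)\hat D_i}.
$$

In case (C), this function is strictly increasing on $[0,\infty)$. In case (T), it is strictly increasing on $[\kappa/2,\infty)$ for large $\delta$. Indeed, there $R_p(t)\le C/\delta$, while the $\hat D_i$ are bounded and have average at least $c$. The same holds for its pointwise limit, which vanishes at $\kappa$. Hence $\hat\kappa\to\kappa$.

For bounded Lipschitz $\psi_0$, apply Theorem 2(i) to

$$
\psi_p(\mu)=p^{-1}\sum_j\psi_0\big(c_j^\top\{(\Lambda+\kappa)\mu-\eta\beta_0/\rho\}\big).
$$

This shows that the empirical law of the contrasts tends to $\mathcal N(0,\sigma^2)$. Replacing $(\kappa,\sigma)$ by their consistent estimates gives the coverage statement.

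Now consider a Type I or quantile tangent site under a linear model. In case (C) we have $f_{mm}>0$, so convexity gives $D>0$ and $\kappa>0$. In case (T), $\kappa>0$ by Lemma D.1. The derivation of (D.3) applies in both cases. It implies $\tau\rho-q>0$, so $\tau Y-g$ has a positive density. Since $\kappa>0$, the continuous function $U_0$ is not constant, and therefore $\sigma>0$. ∎

### E.2 Proof of Theorem 4

Assumption 3(1) holds almost surely, with $P_0(d\lambda)=c_0P(d\lambda)/(\rho^2\lambda)$. We have $\sigma>0$, by Theorem 3 in case (a) and by (E.2) below in case (b). Hence $r>0$. The variable $V=Z_0-(q/r)Z$ is independent of $g$. For nonzero square-integrable $\varphi=\varphi(Y,g)$, define

$$
\varsigma(\varphi)=\frac{\delta\,\{\mathbb E(V\varphi)\}^2}{\rho^2\,\mathbb E\varphi^2},\qquad\mathcal R(\varsigma)=\int\frac{dP}{\lambda/c_0+\varsigma}.
$$

*Risk of the variational mean.* Gaussian integration by parts in $Z$ and (2.3) give $\eta=\delta\,\mathbb E(VU)$. Thus $\varsigma(U)=\eta^2/(\rho\sigma)^2$. By Theorem 2(i), the loss $p^{-1}\|\hat\mu/\hat\tau-\beta_0\|^2$ converges in probability to the limiting risk of a linear function of $\eta\beta_0/\rho+\sigma H$. That risk is at least the Gaussian Bayes risk $\mathcal R(\varsigma(U))$.

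*A competing estimator.* Let $\varphi$ be bounded and smooth, with bounded derivatives. Put $\kappa_\varphi=-\delta\,\mathbb E\partial_g\varphi$ and define the statistic

$$
O_\varphi=\mathbf X^\top\varphi(y,\mathbf X\hat\mu-\omega\hat u)+\kappa_\varphi\hat\mu .
$$

Use (D.10), and apply state evolution with $(\varphi,\kappa_\varphi)$ in place of $(U,\kappa)$ in the computation of $H^{k+1}$. In the sense of Theorem 2(i), $O_\varphi$ behaves as

$$
\delta\,\mathbb E(V\varphi)\,\beta_0/\rho+(\delta\,\mathbb E\varphi^2)^{1/2}H .
$$

The linear Bayes rule applied to $O_\varphi$ therefore has limiting loss $\mathcal R(\varsigma(\varphi))$. Projecting it onto the ball of radius $(\rho+1)\sqrt p$ makes the loss uniformly integrable without increasing its limit.

Suppose $\mathbb E(V\mid Y,g)$ is not a multiple of $U$. By the Cauchy–Schwarz inequality and density, some such $\varphi$ has $\varsigma(\varphi)>\varsigma(U)$. Fatou's lemma then gives

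$$
\limsup p^{-1}\mathbb E\|\mathbb E(\beta_0\mid\mathbf X,y)-\beta_0\|^2\le\mathcal R(\varsigma(\varphi))<\liminf p^{-1}\mathbb E\|\hat\mu/\hat\tau-\beta_0\|^2 .
$$

The theorem follows from the Pythagorean identity for conditional expectations.

It remains to exclude proportionality. Write $\rho Z_0=c_1g+V'$, where $V'$ is a positive multiple of $V$.

*Case (a).* Let $\pi$ be the density of $V'+\varepsilon$. As a Gaussian convolution, it extends to an entire function. Tweedie's formula gives

$$
\mathbb E(V'\mid Y,g)=-\mathrm{Var}(V')\,(\pi'/\pi)(Y-c_1g).
$$

The pair $(Y,g)$ has a positive density. If proportionality held, continuity would let us set $g=0$, so $\pi'(y)/\pi(y)$ would be a multiple of $U_0(\tau y)$ on $\mathbb R$.

The function $U_0$ is bounded. It is also semialgebraic, because the stationarity equations of (2.2) are semialgebraic and have a unique solution. Hence $\pi'/\pi$ satisfies a nontrivial polynomial equation. A meromorphic function on $\mathbb C$ with this property is rational.

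Since $\pi'/\pi$ is bounded on $\mathbb R$, its polynomial part is a constant $b$. Its poles are simple, with positive integer residues. Thus $\pi(y)$ is a nonzero polynomial times $e^{by}$. No such function is integrable on $\mathbb R$, a contradiction.

*Case (b).* Let $y^\circ$ be the outcome with $a_y=b_y=N$, namely $N$ for the Binomial model and 0 for the Negative-Binomial model. Its likelihood is $\mathrm{expit}(z)^N$. Put $\pi_g=\mathrm{expit}(c_1g+V')$. Gaussian integration by parts gives

$$
\mathbb E(V'\mid Y=y^\circ,g)=N\,\mathrm{Var}(V')\,\frac{\mathbb E_{V'}\{\pi_g^N(1-\pi_g)\}}{\mathbb E_{V'}\pi_g^N}>0.\tag{E.1}
$$

As $g\to\infty$, this decays exponentially if $c_1>0$, and has a positive limit if $c_1\le0$. On the other hand, with $\xi=(M^2+S^2)^{1/2}$,

$$
U(y^\circ,g)=\frac{\alpha N}2\Big(1-\frac M\xi\tanh\frac\xi2\Big)>0.\tag{E.2}
$$

Here $M=g+\mathcal O(1)$, and $S$ is bounded above and below by (D.1). So $U(y^\circ,g)\to0$, while for large $g$,

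$$
U(y^\circ,g)\ge\frac{\alpha NS^2}{2\xi(\xi+M)}\ge\frac c{g^2}.
$$

Therefore (E.1) is not a multiple of (E.2). ∎

### E.3 Proof of Corollary 2

The difference $\mathsf L_{\rm true}(\xi^\star)-\mathsf L(\xi^\star)$ is the sum over $i$ of

$$
f(y_i,\hat m_i,\hat s_i)-\mathbb E_{Z'}f(y_i,\hat m_i+\hat s_iZ',0).
$$

This is a continuous function of $(y_i,\hat m_i,\hat s_i)$. It is positive by the strict convexity of $h$, and it is at most $2B(y_i)\hat s_i\le CB(y_i)$ with high probability. Theorem 2(iii) and uniform integrability give the first limit.

For the Gaussian prior and logistic likelihood, the free-entropy formula of Barbier et al. (2019, Theorem 1) states that $p^{-1}\mathbb E\log p(y\mid\mathbf X)\to\mathcal E$. Also,

$$
0\le\min F\le F(1,0,\Lambda^{-1/2})\le C\sum_i(1+\|\mathbf x_i\|),
$$

so Theorem 2(iv) holds in expectation. This gives the second limit. It is positive by the first, because $\log p(y\mid\mathbf X)\ge\mathsf L_{\rm true}(\xi^\star)$. ∎
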